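# On a Multiscale Dual Gap Function and Exact Smooth Reformulations for a Class of Player Convex Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feasible generalized Nash equilibrium problems (GNEPs) whose costs and constraints have a convex, possibly nonsmooth part and a continuously differentiable part that need only be convex in the player's own variables. If only the first part is present, the dual gap function of Harms, Hoheisel, and Kanzow gives a smooth unconstrained reformulation, but it can miss equilibria, even a unique one. For each positive null sequence of tolerances, we construct a continuously differentiable gap function with one additional scalar variable whose zeros yield equilibria. No constraint qualification is used. A suitable, problem dependent sequence recovers all equilibria if and only if the solution set is σ-compact. Otherwise no continuous finite-dimensional reformulation recovers them all, and this case occurs for a jointly convex game with linear costs. For subanalytic data, in particular semialgebraic or real analytic data, the sequence $1/k$ always works. Wherever the function is positive, its value and gradient are obtained from finitely many strongly convex programs.

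**Key Words:** Generalized Nash equilibrium, dual gap function, exact reformulation, Moreau envelope, σ-compact set, Łojasiewicz inequality.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), the decisions of the rivals enter both the cost and the constraints of each player; see [10] for a survey. This paper asks when *all* solutions of a player convex GNEP can be obtained from the zeros of one smooth function of finitely many unconstrained variables. The class of problems is specified in Section 3.

The regularized Nikaido-Isoda function characterizes all solutions, but it leads to a nonsmooth and possibly discontinuous objective [8]. Its smooth variant for jointly convex problems describes only the normalized equilibria [14].

A second approach uses multipliers. It includes merit functions for the concatenated KKT conditions [7] and, in bilevel programming, the doubly regularized gap function of [21]. These functions detect only solutions that possess multipliers. For GNEPs, even the KKT residual may stay away from zero near a solution [5]. Optimality certificates that need no constraint qualification are known for special structures, such as semidefinite programs [16].

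The closest earlier work is that of Harms, Hoheisel, and Kanzow [13], which builds on [6, 12]. They assume that the costs are convex in all variables and that the strategy mappings have closed convex graphs. By Toland-Singer duality they obtain a smooth dual gap function $d_\alpha^*$, which is a rescaled difference of two Moreau envelopes; see [19] for this viewpoint and its history. Their main result [13, Theorem 3.13] says that every zero of $d_\alpha^*$ yields an equilibrium, and that an equilibrium yields a zero *provided that a certain subdifferential is nonempty*. In [13, Example 3.16], a game with quadratic data has a unique solution and $d_\alpha^*$ has no zero.

We determine exactly how far this proviso can be removed. We also enlarge the class of problems by admitting smooth cost terms and constraints that are convex only in the player's own variables (Assumption 3.1). Instead of one regularization parameter, we use a geometric sequence of parameters and allow a duality gap $\varepsilon_k$ at the $k$-th scale, where $\varepsilon_k\to0$. This gives a function $d_\varepsilon$ on $\mathbb R^{n+1}$ with the following properties.

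- For every $\varepsilon$, it is continuously differentiable and its zeros yield equilibria.
- Any set of equilibria recovered by some continuous finite-dimensional reformulation is also recovered by some $d_\varepsilon$. All equilibria can be recovered if and only if the solution set is σ-compact, for instance closed (Theorem 3.8). In this generality, $\varepsilon$ is not explicit and must depend on the problem.
- In the setting of [13], the choice $\varepsilon_k=2^{-k}$ recovers exactly the same equilibria as $d_\alpha^*$. The choice $\varepsilon_k=1/k$ recovers at least these, and it recovers all equilibria whenever the data are subanalytic (Theorem 3.9).

There is a price. The function $d_\alpha^*$ has a globally Lipschitz gradient and requires two convex programs per evaluation. In the same setting, we prove only local Lipschitz continuity of $\nabla d_\varepsilon$, and our bound on the number of programs grows logarithmically as the function value tends to zero. We show, however, that finitely many black-box subproblems of the kind used in [13] can never repair the example mentioned above.

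Section 2 collects some tools and constructs a smooth merit function for countably many inequalities. Section 3 introduces $d_\varepsilon$ and proves the main results. Section 4 treats its evaluation, and Section 5 shows that the remaining restrictions are unavoidable.

Throughout, $\|\cdot\|$ is the Euclidean norm, $r_+:=\max\{r,0\}$ is taken componentwise for vectors, and $\delta_C$ is the indicator function of $C$. We write $f^*$ for the conjugate and $\partial f$ for the subdifferential of a convex function $f$. A set is *σ-compact* if it is a countable union of compact sets. A *tolerance sequence* is a sequence $\varepsilon=(\varepsilon_k)_{k\ge1}$ of positive numbers tending to zero.

## 2 Preliminaries

### 2.1 Tools from Variational Analysis and Tame Geometry

We use the following form of Danskin's theorem.

**Lemma 2.1** *Let $K\subseteq\mathbb R^l$ be closed and $O\subseteq\mathbb R^m$ be open. Let $H:K\times O\to\mathbb R$ and its partial gradient $\nabla_pH$ in the second variable be continuous. Suppose that $H(\cdot,p)$ has a unique minimizer $w(p)$ for each $p\in O$ and that $w(\cdot)$ is locally bounded. Then $p\mapsto H(w(p),p)$ is continuously differentiable with gradient $\nabla_pH(w(p),p)$.*

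**Proof.** As $p'\to p$, each cluster point of $w(p')$ minimizes $H(\cdot,p)$, so $w(p')\to w(p)$. The difference of the optimal values at $p'$ and $p$ lies between $H(w(p'),p')-H(w(p'),p)$ and $H(w(p),p')-H(w(p),p)$. Now apply the mean value theorem to both bounds. □

For a proper, lower semicontinuous (lsc), convex function $f$ and $t>0$, we denote the Moreau envelope by
$$f^{[t]}(x):=\min_u\Big[f(u)+\frac t2\|u-x\|^2\Big].$$

**Lemma 2.2** *The function $f^{[t]}$ is differentiable, and its gradient is Lipschitz with modulus $t$. The vector $\eta:=\nabla f^{[t]}(x)$ satisfies $\eta\in\partial f(x-\eta/t)$ and*
$$\|\eta\|^2\le 2t\big(f(x)-f^{[t]}(x)\big).$$
*The right-hand side is at most $\|\xi\|^2$ for every $\xi\in\partial f(x)$.*

**Proof.** The statements on the gradient are standard, and the minimizer is $u=x-\eta/t$; see [17]. The two estimates follow from the subgradient inequalities at $u$ and at $x$, respectively. □

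We refer to [2] for subanalytic sets. A continuous function on $\mathbb R^n$ is *subanalytic* if its graph is. This class contains the real analytic and the continuous semialgebraic functions, and it is closed under sums, products, maxima, and compositions. The structure $\mathbb R_{\rm an,exp}$ consists of the sets that are first-order definable, with real parameters, from polynomials, restricted analytic functions, and the exponential function [9].

**Lemma 2.3**

*(a) (Łojasiewicz inequality, [2, Theorem 6.4]) Let $f,R\ge0$ be continuous subanalytic functions on a compact subanalytic set, and let $f$ vanish wherever $R$ does. Then $f^q\le cR$ for some $c>0$ and $q>1$.*

*(b) ([9]) If $\tau:(0,\infty)\to\mathbb R$ is definable in $\mathbb R_{\rm an,exp}$, then there is a $j\in\mathbb N$ such that $\tau(r)\le\exp_j(r)$ for all large $r$. Here $\exp_j$ is the $j$-fold iterate of $\exp$.*

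In (a), the exponent can be taken larger than one because $f$ is bounded.

### 2.2 A Smoothness Result for Countably Many Inequalities

We next consider a system $v_k(p)\le0$, $k=0,1,2,\dots$, in the variable $p\in\mathbb R^m$. Bounds on the functions $v_k$ are required only where the inequalities are violated.

**Assumption 2.4** *All $v_k:\mathbb R^m\to\mathbb R$ are continuously differentiable. For each closed ball $U$, there is a $c>0$ such that, for all $k\ge0$ and all $p,p'\in U$ with $v_k(p)>0$,*
$$v_k(p)\le c2^{-k},\qquad\|\nabla v_k(p)\|\le c,\qquad v_k(p)-v_k(p')\le c2^{-k}\|p-p'\|.\tag{1}$$

At times we require in addition that $c$ can be chosen such that
$$\|\nabla v_k(p)-\nabla v_k(p')\|\le c\|p-p'\|\quad\text{whenever }p,p'\in U,\ v_k(p)>0,\ v_k(p')>0.\tag{2}$$
Put $\mu(p):=\max_k v_k(p)_+$, where the maximum exists by (1), and define
$$M(p):=\min_{\rho\ge0}H(\rho,p),\qquad H(\rho,p):=\frac12\rho^2+\frac12\sum_{k=0}^\infty\big(v_k(p)-\rho\big)_+^2.\tag{3}$$
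This is a quadratic smoothing of the squared maximal violation. Like the classical smooth norms on the sequence space $c_0$ (see [4]), it depends on only finitely many coordinates wherever it is positive.

**Theorem 2.5** *Let Assumption 2.4 hold. Then:*

*(a) The minimizer $\rho(p)$ in (3) is the unique nonnegative solution of $\rho=\sum_k(v_k(p)-\rho)_+$. Moreover,*
$$\tfrac12\mu(p)\le\rho(p)\le\mu(p),\qquad\tfrac14\mu(p)^2\le M(p)\le\tfrac12\mu(p)^2.$$

*(b) $M$ is continuously differentiable, with $\nabla M(p)=\sum_k\lambda_k(p)\nabla v_k(p)$ and $\lambda_k(p):=(v_k(p)-\rho(p))_+$.*

*(c) If (2) holds, then $\nabla M$ is locally Lipschitz.*

**Proof.** By (1), the series in (3) and its termwise derivatives converge uniformly on $[0,\infty)\times U$ for each closed ball $U$. Hence $H$ is continuously differentiable.

(a) The derivative $\partial_\rho H=\rho-\sum_k(v_k(p)-\rho)_+$ is continuous and strictly increasing in $\rho$. It is nonpositive at $\mu(p)/2$ and nonnegative at $\mu(p)$. This proves the statements on $\rho(p)$. Furthermore, $M(p)\le H(\mu(p),p)=\frac12\mu(p)^2$ and
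$$M(p)\ge\tfrac12\rho(p)^2+\tfrac12\big(\mu(p)-\rho(p)\big)^2\ge\tfrac14\mu(p)^2.$$

(b) This follows from Lemma 2.1, since $\rho(p)\le\mu(p)\le c$ on $U$.

(c) Let $p,p'\in U$, labeled such that $\rho(p)\ge\rho(p')$. Write $\lambda_k:=\lambda_k(p)$ and $\lambda_k':=\lambda_k(p')$. If $\lambda_k>\lambda_k'$, then $v_k(p)>0$ and
$$\lambda_k-\lambda_k'\le v_k(p)-v_k(p')\le c2^{-k}\|p-p'\|.$$
Since $\sum_k(\lambda_k-\lambda_k')=\rho(p)-\rho(p')\ge0$, it follows that
$$\sum_k|\lambda_k-\lambda_k'|\le2\sum_k(\lambda_k-\lambda_k')_+\le4c\|p-p'\|.$$
For every $k$, we also have
$$\|\lambda_k\nabla v_k(p)-\lambda_k'\nabla v_k(p')\|\le c|\lambda_k-\lambda_k'|+c\lambda_k'\|p-p'\|.$$
This follows from (1) and (2) if both $\lambda_k$ and $\lambda'_k$ are positive, and from (1) alone otherwise. Summing over $k$ and using $\sum_k\lambda_k'=\rho(p')\le c$, we get $\|\nabla M(p)-\nabla M(p')\|\le5c^2\|p-p'\|$. □

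## 3 The Multiscale Dual Gap Function

There are $N$ players. Player $\nu$ controls $x^\nu\in\mathbb R^{n_\nu}$, and $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ collects all decisions. A point $\bar x$ *solves* the GNEP if, for each $\nu$, the vector $\bar x^\nu$ solves
$$\min_{x^\nu}\ \theta_\nu(x^\nu,\bar x^{-\nu})\quad\text{s.t.}\quad x^\nu\in X_\nu(\bar x^{-\nu}).$$
We denote the solution set by $S$ and put
$$\Omega(x):=X_1(x^{-1})\times\dots\times X_N(x^{-N}),\qquad W:=\{x\mid x\in\Omega(x)\}.$$
The following assumption is in force throughout Sections 3 and 4.

**Assumption 3.1**

*(a) The feasible set $W$ is nonempty.*

*(b) $\theta_\nu=a_\nu+b_\nu$, where $a_\nu:\mathbb R^n\to\mathbb R$ is convex, and $b_\nu:\mathbb R^n\to\mathbb R$ is continuously differentiable and convex in $x^\nu$.*

*(c) $X_\nu(x^{-\nu})=\{x^\nu\mid(x^\nu,x^{-\nu})\in C_\nu,\ g^\nu(x^\nu,x^{-\nu})\le0\}$. Here $C_\nu\subseteq\mathbb R^n$ is closed and convex, and $g^\nu:\mathbb R^n\to\mathbb R^{m_\nu}$ is continuously differentiable with components that are convex in $x^\nu$.*

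We speak of the *convex case* if $b_\nu=0$ and $m_\nu=0$ for all $\nu$. This is precisely [13, Assumption 3.3], with $C_\nu$ the graph of $X_\nu$. At the other extreme, $a_\nu=0$ and $C_\nu=\mathbb R^n$ gives the usual player convex GNEP with continuously differentiable data, for which $W$ may be nonconvex.

Fix $\alpha>0$, put $a:=\sum_\nu a_\nu$, $b:=\sum_\nu b_\nu$, $\theta:=a+b$, and define
$$\varphi(x):=\inf_{z\in\Omega(x)}\Big[\sum_{\nu=1}^N\theta_\nu(z^\nu,x^{-\nu})+\frac\alpha2\|z-x\|^2\Big],\qquad V:=\theta-\varphi.$$
The next result is taken from [8]; see also [13, Lemma 3.2]. It needs only continuous costs that are convex in the player's own variables, and closed convex strategy sets.

**Lemma 3.2** *We have $V\ge0$ on $W$ and $S=\{x\in W\mid V(x)=0\}$.*

To compare different approaches, we use the following notion.

**Definition 3.3** *A* continuous reformulation *of the GNEP is a pair of continuous mappings $F:Y\to\mathbb R$ and $T:Y\to\mathbb R^n$, defined on a closed subset $Y$ of some $\mathbb R^m$, such that $T(F^{-1}(0))\subseteq S$. It* recovers *the set $T(F^{-1}(0))$, and it is* exact *if this set equals $S$.*

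In the convex case, $\varphi$ is proper, lsc, and convex [13, Lemma 3.8]. The dual gap function of [13] is $d_\alpha^*:=h_\alpha^*-f_\alpha^*$, where
$$f_\alpha:=\theta+\delta_W+\frac\alpha2\|\cdot\|^2,\qquad h_\alpha:=\varphi+\frac\alpha2\|\cdot\|^2.$$
Both conjugates are continuously differentiable on $\mathbb R^n$, and $\nabla f_\alpha^*(y)$ is the unique maximizer of $x\mapsto x^Ty-f_\alpha(x)$. The following lemma essentially restates [13, Theorem 3.13].

**Lemma 3.4** *In the convex case, $(d_\alpha^*,\nabla f_\alpha^*)$ is a continuous reformulation that recovers precisely $S^*:=\{x\in S\mid\partial\varphi(x)\ne\emptyset\}$.*

**Proof.** By Lemma 3.2, $f_\alpha\ge h_\alpha$, and equality holds at $x\in W$ if and only if $x\in S$. If $d_\alpha^*(y)=0$ and $x=\nabla f_\alpha^*(y)$, then $x\in W$ and
$$h_\alpha^*(y)=f_\alpha^*(y)=x^Ty-f_\alpha(x)\le x^Ty-h_\alpha(x)\le h_\alpha^*(y).$$
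Hence $x\in S$ and $y\in\partial h_\alpha(x)=\partial\varphi(x)+\alpha x$. Conversely, for $x\in S$ and $y\in\partial h_\alpha(x)$, we have $f_\alpha^*(y)\le h_\alpha^*(y)=x^Ty-f_\alpha(x)\le f_\alpha^*(y)$. Thus $d_\alpha^*(y)=0$ and $x=\nabla f_\alpha^*(y)$. □

We return to the general case and relax the problem defining $\varphi$. For $w=(u,z)\in\mathbb R^n\times\mathbb R^n$, let
$$\begin{aligned}
\mathcal C&:=\{w\mid(z^\nu,u^{-\nu})\in C_\nu\text{ for all }\nu\},\\
A(w)&:=\sum_\nu a_\nu(z^\nu,u^{-\nu}),\\
B(w,x)&:=\sum_\nu b_\nu(z^\nu,x^{-\nu})+\frac\alpha2\|z-u\|^2,\\
R(w,x)&:=\frac12\|u-x\|^2+\frac12\sum_\nu\|g^\nu(z^\nu,x^{-\nu})_+\|^2.
\end{aligned}$$
The set $\mathcal C$ is closed and convex, and it contains $(x,x)$ for every $x\in W$. The conditions $w\in\mathcal C$ and $R(w,x)=0$ hold together if and only if $u=x$ and $z\in\Omega(x)$. Therefore,
$$\varphi(x)=\inf\{A(w)+B(w,x)\mid w\in\mathcal C,\ R(w,x)=0\}.\tag{4}$$
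For $t>0$, the Lagrangian dual function of (4) and the associated gap are
$$\Phi(x,t):=\inf_{w\in\mathcal C}\big[A(w)+B(w,x)+tR(w,x)\big],\qquad\gamma(x,t):=\theta(x)-\Phi(x,t).\tag{5}$$
Thus $\Phi$ combines a Moreau envelope with a quadratic penalty. In the convex case, $\Phi(\cdot,t)=\varphi^{[t]}$. The next lemma collects the standard properties of such a construction.

**Lemma 3.5**

*(a) The function $B(\cdot,x)+tR(\cdot,x)$ is strongly convex with modulus $\frac13\min\{\alpha,t\}$. In particular, the problem in (5) has a unique minimizer $w(x,t)$.*

*(b) For every bounded set $X\subseteq\mathbb R^n$, $t_0>0$, and $\beta\in\mathbb R$, the set $\{w(x,t)\mid x\in X,\ t\ge t_0,\ \Phi(x,t)\le\beta\}$ is bounded.*

*(c) $\Phi$ is continuously differentiable. Its gradient is that of $B+tR$ with respect to $(x,t)$, evaluated at $w=w(x,t)$.*

*(d) $\gamma$ is continuous and nonincreasing in $t$, and $\gamma(x,t)\to V(x)$ as $t\to\infty$ for every $x\in\mathbb R^n$.*

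**Proof.** (a) This follows from $\|u\|^2+\|z\|^2\le3(\|z-u\|^2+\|u\|^2)$, since all other terms are convex in $w$.

(b) The function $A$ has an affine minorant. Moreover,
$$b_\nu(z^\nu,x^{-\nu})\ge b_\nu(0,x^{-\nu})+\nabla_{x^\nu}b_\nu(0,x^{-\nu})^Tz^\nu,$$
with coefficients that are bounded for $x\in X$. Hence there is a constant $c$ such that, for $x\in X$ and $t\ge t_0$, the objective in (5) is at least
$$\tfrac16\min\{\alpha,t_0\}\,\|w-(x,x)\|^2-c(1+\|w\|).$$
This gives (b).

(c) Inserting a fixed point of $\mathcal C$ shows that $\Phi$ is locally bounded above. By (b), $w(\cdot,\cdot)$ is locally bounded, so Lemma 2.1 applies.

(d) Continuity follows from (c) and monotonicity from $R\ge0$. By (4), $\beta:=\lim_{t\to\infty}\Phi(x,t)\le\varphi(x)$. If $\beta=+\infty$, equality holds. Otherwise, $w(x,t)$ stays bounded as $t\to\infty$ by (b), and hence so does $tR(w(x,t),x)$. A cluster point $\bar w\in\mathcal C$ therefore satisfies $R(\bar w,x)=0$ and $A(\bar w)+B(\bar w,x)\le\beta$. Now (4) yields $\varphi(x)\le\beta$. □

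By Lemmas 3.2 and 3.5, a point $x\in W$ is a solution if and only if $\gamma(x,t)\to0$. We express this limit by countably many smooth inequalities. Given a tolerance sequence $\varepsilon$, define for $(x,s)\in\mathbb R^n\times\mathbb R$
$$\begin{aligned}
v_0(x,s)&:=\pi(x):=\frac12\sum_{\nu=1}^N\Big(\operatorname{dist}(x,C_\nu)^2+\|g^\nu(x)_+\|^2\Big),\\
v_k(x,s)&:=4^{-k}\Big(a^{[2^k]}(x)+b(x)-\Phi(x,2^ke^s)-\varepsilon_k\Big)\qquad(k\ge1).
\end{aligned}\tag{6}$$
The function $\pi$ vanishes exactly on $W$. All $v_k$ are nonincreasing in $s$, and $a^{[2^k]}\le a$ gives
$$v_k(x,s)\le4^{-k}\big(\gamma(x,2^ke^s)-\varepsilon_k\big)\qquad(k\ge1).\tag{7}$$

**Lemma 3.6** *The functions (6) satisfy Assumption 2.4. If all derivatives $\nabla b_\nu$ and $Dg^\nu$ are locally Lipschitz, they also satisfy (2).*

**Proof.** The squared distance to a nonempty closed convex set has a Lipschitz gradient, which settles the case $k=0$. Let $k\ge1$. Then $v_k$ is continuously differentiable by Lemmas 2.2 and 3.5 (c).

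Fix a closed ball $U\subseteq\mathbb R^{n+1}$, and let $t_0$ be the minimum of $e^s$ on $U$. Below, $c$ denotes varying constants that are independent of $k$ and of the points $p=(x,s)$ and $p'$ in $U$. Put
$$Q_k(w,p):=B(w,x)+2^ke^sR(w,x),\qquad\Phi_k(p):=\Phi(x,2^ke^s),\qquad w_k(p):=w(x,2^ke^s).$$
By (7) and Lemma 3.5 (d), we have $v_k(p)\le4^{-k}\gamma(x,t_0)\le c4^{-k}$. This gives the first inequality in (1).

Suppose that $v_k(p)>0$. Then $\Phi_k(p)<\theta(x)\le c$. By Lemma 3.5 (b), $w_k(p)$ lies in a closed ball $K$ that does not depend on $k$ or $p$. On $K\times U$, we have $\|\nabla_pQ_k\|\le c2^k$. Consequently, $\|\nabla\Phi_k(p)\|\le c2^k$ and
$$\Phi_k(p')-\Phi_k(p)\le Q_k(w_k(p),p')-Q_k(w_k(p),p)\le c2^k\|p-p'\|.$$
The subdifferential $\partial a$ is nonempty everywhere and bounded on bounded sets. By Lemma 2.2, the gradients of $a^{[2^k]}+b$ are therefore bounded on $U$, uniformly in $k$. Multiplying by $4^{-k}$ yields the other two inequalities in (1).

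Now let $\nabla b_\nu$ and $Dg^\nu$ be locally Lipschitz. Then the full gradient of $Q_k$ is Lipschitz on $K\times U$ with modulus $c2^k$. Let $v_k(p)>0$ and $v_k(p')>0$, so that $w:=w_k(p)$ and $w':=w_k(p')$ belong to $K$. Optimality gives $-\nabla_wQ_k(w,p)\in\partial(A+\delta_{\mathcal C})(w)$, and likewise for $(w',p')$. Put $\kappa:=\frac13\min\{\alpha,t_0\}$. Strong convexity of $Q_k(\cdot,p)$ and monotonicity of the subdifferential imply
$$\begin{aligned}
\kappa\|w-w'\|^2&\le\big(\nabla_wQ_k(w,p)-\nabla_wQ_k(w',p)\big)^T(w-w')\\
&\le\big(\nabla_wQ_k(w',p')-\nabla_wQ_k(w',p)\big)^T(w-w').
\end{aligned}$$
Hence $\|w-w'\|\le c2^k\|p-p'\|$, and so
$$\|\nabla\Phi_k(p)-\nabla\Phi_k(p')\|=\|\nabla_pQ_k(w,p)-\nabla_pQ_k(w',p')\|\le c4^k\|p-p'\|.$$
Since $\nabla a^{[2^k]}+\nabla b$ is Lipschitz on $U$ with modulus $c2^k$, we obtain (2). □

With $M$ formed from the functions (6) as in (3), we define the *multiscale dual gap function*
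$$d_\varepsilon(x,s):=(1+e^{-s})\,M(x,s)\tag{8}$$
and the set
$$S_\varepsilon:=\{x\mid d_\varepsilon(x,s)=0\text{ for some }s\in\mathbb R\}.$$
By Theorem 2.5 (a), $d_\varepsilon(x,s)=0$ if and only if $v_k(x,s)\le0$ for all $k\ge0$. In particular, increasing the tolerances can only enlarge $S_\varepsilon$.

Small values of $d_\varepsilon$ certify approximate solutions, independently of $s$.

**Lemma 3.7** *Let $\delta:=d_\varepsilon(x,s)$ and $\xi\in\partial a(x)$. Then $\pi(x)\le2\sqrt\delta$ and, for all $k\ge1$,*
$$V(x)\le\gamma(x,2^ke^s)\le\varepsilon_k+2^{-k-1}\|\xi\|^2+2\cdot4^k\sqrt\delta.$$

**Proof.** Theorem 2.5 (a) gives $v_k(x,s)\le2\sqrt{M(x,s)}\le2\sqrt\delta$ for all $k\ge0$. For $k\ge1$, we have
$$\gamma(x,2^ke^s)=\varepsilon_k+a(x)-a^{[2^k]}(x)+4^kv_k(x,s).$$
It remains to apply Lemmas 2.2 and 3.5 (d). □

We can now prove the main result.

**Theorem 3.8** *Let Assumption 3.1 hold. For every tolerance sequence $\varepsilon$:*

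*(a) The function $d_\varepsilon$ is nonnegative and continuously differentiable on $\mathbb R^{n+1}$. Its gradient is locally Lipschitz if all $\nabla b_\nu$ and $Dg^\nu$ are, in particular in the convex case.*

*(b) If $d_\varepsilon(\bar x,\bar s)=0$, then $\bar x$ solves the GNEP. The zeros of $d_\varepsilon$ are its only stationary points.*

*(c) If $\bar x$ solves the GNEP and $\gamma(\bar x,2^k)\le\varepsilon_k$ for all large $k$, then $d_\varepsilon(\bar x,s)=0$ for all large $s$.*

*Moreover:*

*(d) Every σ-compact subset of $S$ is contained in $S_\varepsilon$ for some $\varepsilon$. This applies to the set recovered by any continuous reformulation.*

*(e) The following statements are equivalent:*

- *(i) The GNEP has an exact continuous reformulation.*
- *(ii) $S$ is σ-compact.*
- *(iii) $S_\varepsilon=S$ for some tolerance sequence $\varepsilon$.*

**Proof.** (a) Combine Theorem 2.5 and Lemma 3.6.

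(b) Apply Lemma 3.7 with $\delta=0$ and let $k\to\infty$. This gives $\bar x\in W$ and $V(\bar x)\le0$, so $\bar x\in S$ by Lemma 3.2. Zeros are global minimizers and hence stationary. Conversely, $M$ is nonincreasing in $s$, so that $\partial_sd_\varepsilon\le-e^{-s}M$. Thus $M$ vanishes at every stationary point.

(c) Let $\gamma(\bar x,2^k)\le\varepsilon_k$ for $k\ge k_0$. By monotonicity, $\gamma(\bar x,2^ke^s)\le\varepsilon_k$ for these $k$ and all $s\ge0$. Since $\gamma(\bar x,t)\to0$ and $\varepsilon_k>0$, the same inequality holds for the finitely many $k<k_0$ once $s$ is large. The claim follows from (7) and $\pi(\bar x)=0$.

(d) Let $Z_1\subseteq Z_2\subseteq\dots$ be compact subsets of $S$. On $Z_j$, the continuous functions $\gamma(\cdot,2^k)$ decrease pointwise to zero. By Dini's theorem, the convergence is uniform. Hence there are indices $k_1<k_2<\dots$ with $\gamma(x,2^{k_j})\le1/j$ for all $x\in Z_j$. Define
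$$\varepsilon_k:=1\quad(k<k_1),\qquad\varepsilon_k:=1/j\quad(k_j\le k<k_{j+1}).$$
Let $x\in Z_i$ and $k\ge k_i$. Then $k_j\le k<k_{j+1}$ for some $j\ge i$. As $x\in Z_j$, we get $\gamma(x,2^k)\le\gamma(x,2^{k_j})\le\varepsilon_k$. By (c), $\bigcup_jZ_j\subseteq S_\varepsilon$.

For a continuous reformulation $(F,T)$, the set $F^{-1}(0)$ is closed in $\mathbb R^m$. It is therefore σ-compact, and so is its image under $T$.

(e) The last observation shows (i) ⇒ (ii). Parts (b) and (d) give (ii) ⇒ (iii). For (iii) ⇒ (i), take $F=d_\varepsilon$ and $T(x,s)=x$. □

Two comments are in order. First, the factor $1+e^{-s}$ in (8) serves only the statement on stationary points. It is a variant of a known device [18] that moves nonoptimal stationary points to infinity. A descent method may still fail, with $s\to\infty$; see also Proposition 5.2.

Second, the implication (ii) ⇒ (i) alone is easy. The set $\bigcup_j Z_j\times\{j\}$ is closed, so by a classical theorem of Whitney it is the zero set of a smooth function. That function is built from the unknown set $S$. In contrast, $d_\varepsilon$ is built from the data and a tolerance sequence, and no choice of this sequence produces a false solution. For large classes of problems, the sequence can be fixed in advance.

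To state this, we call the sets $C_\nu$ and the functions $a_\nu,b_\nu,g_i^\nu$ the *data*. We write $\log^*k$ for the least number of applications of $\ln$ that takes $k$ to a value at most one.

**Theorem 3.9** *Let Assumption 3.1 hold.*

*(a) In the convex case, $\varepsilon_k=2^{-k}$ gives $S_\varepsilon=S^*$. Every tolerance sequence with $\varepsilon_k\ge2^{-k}$ for all $k$ gives $S^*\subseteq S_\varepsilon\subseteq S$.*

*(b) If the data are subanalytic, then $\varepsilon_k=1/k$ gives $S_\varepsilon=S$. So does every tolerance sequence with $\varepsilon_k^{1/k}\to1$.*

*(c) If the data are definable in $\mathbb R_{\rm an,exp}$, then $\varepsilon_k=1/(1+\log^*k)$ gives $S_\varepsilon=S$.*

**Proof.** In all cases, $S_\varepsilon\subseteq S$ by Theorem 3.8 (b). Fix $x\in S$, so that $\theta(x)=\varphi(x)$ and $\gamma(x,t)\downarrow0$.

(a) Here $\gamma(x,t)=\varphi(x)-\varphi^{[t]}(x)$. If $\eta\in\partial\varphi(x)$ and $2e^s\ge\|\eta\|^2$, then Lemma 2.2 gives $\gamma(x,2^ke^s)\le2^{-k}$ for all $k$. Hence $x\in S_\varepsilon$ by (7).

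Conversely, let $d_\varepsilon(x,s)=0$ and $t_k:=2^ke^s$. By Lemma 3.7, the numbers $t_k\gamma(x,t_k)$ are bounded. By Lemma 2.2, the vectors $\eta^k:=\nabla\varphi^{[t_k]}(x)$ are bounded and satisfy $\eta^k\in\partial\varphi(x-\eta^k/t_k)$. Since $\partial\varphi$ has a closed graph, their cluster points lie in $\partial\varphi(x)$. Thus $x\in S^*$. The second statement follows because $S_\varepsilon$ grows with $\varepsilon$.

(b) We use the Łojasiewicz inequality as in the theory of exact penalties; cf. [15]. Since $\Phi(x,t)\le\theta(x)$, Lemma 3.5 (b) provides a closed ball $K$ that contains $w(x,t)$ for all $t\ge1$. On the compact subanalytic set $K\cap\mathcal C$, the functions
$$f(w):=\big(\theta(x)-A(w)-B(w,x)\big)_+$$
and $R(\cdot,x)$ are continuous and subanalytic. By (4), $f$ vanishes wherever $R(\cdot,x)$ does. Lemma 2.3 (a) yields $f^q\le cR(\cdot,x)$ with $q>1$. At $w=w(x,t)$, we obtain
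$$0\le\gamma(x,t)\le f(w)-tR(w,x)\le f(w)-\frac tcf(w)^q.$$
Therefore $\gamma(x,t)\le f(w)\le(c/t)^{1/(q-1)}$ for $t\ge1$. So $\gamma(x,2^k)$ decays at least geometrically, and it is at most $\varepsilon_k$ for all large $k$. Theorem 3.8 (c) gives $x\in S_\varepsilon$.

(c) The function $\gamma(x,\cdot)$ is definable. Hence so is
$$\tau(r):=\min\{t\ge1\mid\gamma(x,t)\le1/r\},\qquad r>0.$$
By Lemma 2.3 (b), there is a $j$ with $\tau(r)\le\exp_j(r)$ for large $r$. Let $\ln_j$ be the $j$-fold logarithm. For large $k$,
$$1/\varepsilon_k=1+j+\log^*(\ln_jk)\le\ln_jk.$$
Consequently, $\tau(1/\varepsilon_k)\le k\le2^k$, and so $\gamma(x,2^k)\le\varepsilon_k$ for all large $k$. Theorem 3.8 (c) applies again. □

**Example 3.10** We revisit [13, Example 3.16]. Two players have scalar variables and costs $\theta_1(x)=(x_1-1)^2$ and $\theta_2(x)=(x_2+4)^2$. The set $C_1$ is $\mathbb R^2$, and $C_2$ is the closed unit disc $D$. This is an instance of the convex case. Its only solution is $\bar x=(1,0)$, and $d_\alpha^*$ has no zero because $\partial\varphi(\bar x)=\emptyset$.

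Every $w\in\mathcal C$ satisfies $z_2^2\le1-u_1^2\le2(1-u_1)$. At $x=\bar x$, the objective in (5) is therefore at least $16-8|z_2|+\frac t8z_2^4$. Since $\theta(\bar x)=16$,
$$\gamma(\bar x,t)\le\max_{r\ge0}\Big[8r-\frac t8r^4\Big]=6\Big(\frac{16}t\Big)^{1/3}.$$
As $k\,2^{(4-k)/3}\le4$ for all integers $k\ge1$, we get $k\,\gamma(\bar x,2^ke^s)\le24e^{-s/3}$. For $\varepsilon_k=1/k$, it follows that $d_\varepsilon(\bar x,s)=0$ for all $s\ge10$. ◊

## 4 Evaluation of the Multiscale Dual Gap Function

Computing $v_0$ and its gradient requires one projection onto each set $C_\nu$. Each further $v_k$, together with its gradient, requires two strongly convex programs, one for $\Phi$ and one for the envelope of $a$. The next result gives a verifiable rule for when to stop.

**Proposition 4.1** *Let $p=(x,s)$ and $\ell\ge1$, and put $\Gamma:=\gamma(x,2e^s)_+$ and $\mu_\ell:=\max_{0\le k\le\ell}v_k(p)_+$.*

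*(a) If $\Gamma\le2\cdot4^\ell\mu_\ell$, then deleting all terms with $k>\ell$ from (3) changes neither $d_\varepsilon(p)$ nor $\nabla d_\varepsilon(p)$.*

*(b) Otherwise, $M(p)<\Gamma^2/(8\cdot16^\ell)$.*

*In particular, if $d_\varepsilon(p)>0$, then case (a) occurs as soon as $16^\ell\ge\Gamma^2/(8M(p))$.*

**Proof.** By (7) and the monotonicity of $\gamma$, we have $v_k(p)\le4^{-\ell-1}\Gamma$ for all $k>\ell$.

In case (a), this bound is at most $\mu_\ell/2\le\rho(p)$. Hence $\lambda_k(p)=0$ for $k>\ell$, and $\rho(p)$ also solves the equation of Theorem 2.5 (a) for the truncated system. The value and the gradient are therefore unchanged.

In case (b), both $\mu_\ell$ and the bound above are smaller than $\Gamma/(2\cdot4^\ell)$. So is $\mu(p)$, and $M(p)\le\frac12\mu(p)^2$ gives the claim. □

At a zero of $d_\varepsilon$, this process may only produce upper bounds that tend to zero geometrically. Such behavior cannot be avoided if the constraint sets are accessed as in [13]. For a compact convex set $C\subseteq\mathbb R^2$ containing $D$, let $G(C)$ be the game of Example 3.10 with $C_2=C$. A *query* submits a strongly convex function $f:\mathbb R^2\to\mathbb R$ and returns its minimizer over $C$. After eliminating the unconstrained variables, each of $f_\alpha^*$, $h_\alpha^*$, and $v_k$ is evaluated by one query.

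**Proposition 4.2** *Consider a deterministic procedure that receives an input $y$, accesses $C$ only through queries, and, if it stops, returns a number $F(y)$ and a point $T(y)$. Suppose that, for every compact convex $C\supseteq D$, the output $F(y)=0$ implies that $T(y)$ solves $G(C)$. Then, for $C=D$, it never stops with $F(y)=0$ after finitely many queries.*

**Proof.** Assume that it does, after queries $f_1,\dots,f_\ell$ with answers $c^1,\dots,c^\ell$. Then $T(y)=(1,0)$. By optimality, there are $\eta^i\in\partial f_i(c^i)$ such that
$$D\subseteq H_i:=\{c\mid(\eta^i)^T(c-c^i)\ge0\}.$$
Put $C':=[-2,2]^2\cap H_1\cap\dots\cap H_\ell$. Each $c^i$ also minimizes $f_i$ over $C'$. Hence the procedure runs identically for $C'$, and $(1,0)$ must solve $G(C')$.

Since $H_i\supseteq D$, either $(1,0)$ is an interior point of $H_i$, or $H_i=\{c\mid c_1\le1\}$. Thus $(1,-\delta)\in C'$ for small $\delta>0$. This deviation lowers the cost of player 2, a contradiction. □

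The proposition does not exclude finite formulas that exploit an algebraic description of the constraints.

## 5 Limits of Exact Reformulations

We first show that σ-compactness in Theorem 3.8 (e) can fail. The construction uses the classical fact that closed convex functions can be discontinuous on the boundary of a nonpolyhedral domain; cf. [11]. Related pathologies of smooth bilevel programs are studied in [3].

Let $q_1,q_2,\dots$ be distinct points that are dense in the unit circle $\mathbb S\subseteq\mathbb R^2$. The set
$$E:=(\mathbb S\times\{0\})\cup\{(q_j,-1/j)\mid j\ge1\}$$
is compact, and so is its convex hull $P\subseteq\mathbb R^3$. Let $G$ be the following game. Player 1 controls $x^1\in\mathbb R^2$ and has cost zero. Player 2 controls $x^2\in\mathbb R$ and minimizes this variable. Both share the constraint $x\in P$. By [1], this constraint can be written as a single inequality with a convex $C^\infty$ function.

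For $q\in\mathbb S$, let $G_q$ arise from $G$ by replacing the strategy set of player 1 with $\{q\}$. All these games belong to the convex case.

**Proposition 5.1**

*(a) The solution set of $G$ is not σ-compact. Hence $G$ has no exact continuous reformulation.*

*(b) Each $G_q$ has exactly one solution. Let $F$ and $T$ be continuous on $\mathbb S\times\mathbb R^m$, and let $(F(q,\cdot),T(q,\cdot))$ be a continuous reformulation of $G_q$ for every $q$. Then $F(q,\cdot)$ has a zero only for a meager set of $q\in\mathbb S$.*

**Proof.** (a) The solution set $S$ of $G$ consists of the lowest points of the vertical fibers of $P$. Every $q\in\mathbb S$ is an extreme point of the disc. Hence the fiber over $q$ is $[-1/j,0]$ if $q=q_j$, and it is $\{0\}$ otherwise. Thus, for $q\in\mathbb S$,
$$(q,0)\in S\iff q\notin\{q_1,q_2,\dots\}.$$
Let $Z\subseteq S$ be σ-compact. The set $\{q\in\mathbb S\mid(q,0)\in Z\}$ is a countable union of compact sets, each of which avoids the dense set $\{q_1,q_2,\dots\}$. It is therefore meager. By Baire's theorem, $\mathbb S\setminus\{q_1,q_2,\dots\}$ is not meager. Hence $Z\ne S$.

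(b) The only solution of $G_q$ is the lowest point of $P$ over $q$. So $Z:=T(F^{-1}(0))$ is a σ-compact subset of $S$. If $F(q,\cdot)$ has a zero, then $q$ is one of the points $q_j$, or $(q,0)\in Z$. By the proof of (a), these $q$ form a meager set. □

Part (b) shows that no single tolerance sequence works for all uniquely solvable problems satisfying Assumption 3.1. To see this, write the constraint of player 1 in $G_q$ as $g^1(x)=(x^1-q,\,q-x^1)\le0$. For fixed $\varepsilon$, the function $d_\varepsilon$ of $G_q$ is then jointly continuous in $(q,x,s)$. Indeed, it coincides with the function (8) of the game in which $q$ is chosen by a third player with zero cost and no constraints.

Finally, an exact smooth reformulation cannot in general have both bounded sublevel sets and only optimal stationary points.

**Proposition 5.2** *Let $S$ be disconnected, and let $(F,T)$ be an exact continuous reformulation on $\mathbb R^m$. If $F$ is nonnegative and continuously differentiable with bounded sublevel sets, then it has a stationary point with positive value.*

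**Proof.** The set $F^{-1}(0)$ is compact, and it is disconnected because its image under $T$ is. Split it into disjoint nonempty compact sets $Z_1,Z_2$ at distance $2\delta>0$, and fix $y^i\in Z_i$. Every path from $y^1$ to $y^2$ meets the compact set $\{y\mid\operatorname{dist}(y,Z_1)=\delta\}$, on which $F$ has a positive minimum. Hence the infimum over these paths of the maximum of $F$ is larger than $F(y^1)=F(y^2)=0$. Bounded sublevel sets imply the Palais-Smale condition. By the mountain pass theorem [20, Chapter 2], this infimum is a critical value. □

Disconnected solution sets occur in the convex case. For example, take the strategy sets $[0,1]$ and the costs $\theta_1(x)=(x_1-2x_2+\frac12)^2$ and $\theta_2(x)=(x_2-x_1)^2$. The solutions are $(0,0)$, $(\frac12,\frac12)$, and $(1,1)$.

## 6 Final Remarks

Under Assumption 3.1, the multiscale dual gap function gives an exact smooth unconstrained reformulation, for a suitable tolerance sequence, whenever any exact continuous finite-dimensional reformulation exists. For subanalytic data, one explicit sequence suffices.

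These results concern exactness, not numerical efficiency. The weights $4^{-k}$ can make $d_\varepsilon$ very flat near its zeros, and no numerical experiments are reported here. It remains open under which conditions a descent method keeps $s$ bounded. It is also open whether a comparable construction from convex subproblems exists when the data are merely continuous in the rivals' variables.
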